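# THE EFRON–STEIN INEQUALITY AND THE ALMOST SURE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

For a suitably measurable class $\mathcal F\subset L_2(P)$ with $\sup_{f\in\mathcal F}|Pf|<\infty$, three properties are equivalent: $\mathcal F$ is $P$-Donsker and has a square integrable envelope; the Poissonized bootstrap process converges weakly to a $P$-Brownian motion for almost every sample; and Efron's bootstrap process converges weakly to a $P$-Brownian bridge for almost every sample. This is theorem 3 of Klaassen and Wellner (1992). The equivalence of the first and third properties is due to Giné and Zinn (1990). We give a short proof of the whole theorem under its original hypotheses.

The earlier proofs known to us, including the textbook proof in Van der Vaart and Wellner (1996), sections 2.9 and 3.6, depend on an almost sure bound of Ledoux, Talagrand, and Zinn, either directly or through the almost sure multiplier central limit theorem. Most of the difficulty lies in that bound, and we prove the form of it that is needed. There are three simplifications.

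(i) The bound is obtained from one application of the Efron–Stein inequality to a bounded function of the conditional mean. The observations are not truncated, and no Hoffmann-Jørgensen or isoperimetric inequality is used.

(ii) Up to a factor between $1/2$ and $1$, Efron's process is a conditional expectation of the Poissonized process. Jensen's inequality therefore removes the Poissonization, without a remainder term, a Glivenko–Cantelli theorem, or a reversed martingale.

(iii) In the converse direction, the envelope condition is found by interchanging two weights. The required convergence of moments comes again from the Efron–Stein inequality.

Apart from elementary probability, we quote only the strong law, Lindeberg's theorem, and the basic facts on weak convergence and Gaussian processes recalled in section 1. Section 2 contains the almost sure bound, and section 3 the proof of the theorem.

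## 1. Bootstrap processes and their Gaussian limits

Let $X_1,X_2,\ldots$ be the coordinates on a product probability space $(\mathcal X,\mathcal A,P)^\infty$. Let $\mathcal F\subset L_2(P)$ be a class of real functions with least measurable envelope $F$. Write $\|b\|_{\mathcal G}=\sup_{g\in\mathcal G}|b(g)|$ and

$$\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \xi_i=\delta_{X_i}-P,\qquad \mathbb X_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i .$$

For each $n$, take $J_1,J_2,\ldots$ uniform on $\{1,\ldots,n\}$ and $N\sim Poisson(n)$, all independent and defined on a separate factor of the probability space. Put

$$M_i=\#\{j\le n:J_j=i\},\qquad Y_i=\#\{j\le N:J_j=i\},\qquad i=1,\ldots,n.$$

Then $M=(M_1,\ldots,M_n)$ is multinomial, and $Y_1,\ldots,Y_n$ are iid Poisson(1). Efron's bootstrap process and its Poissonized version are

$$\mathbb X_n^\#=\frac1{\sqrt n}\sum_{i=1}^n(M_i-1)\delta_{X_i},\qquad \mathbb Z_n^\#=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-1)\delta_{X_i}.$$

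We write $E^\#$ and $Var^\#$ for mean and variance with the data held fixed. The notation "$\Rightarrow$ a.s." means weak convergence in $l^\infty(\mathcal F)$ for $P^\infty$-almost every fixed data sequence.

The $P$-Brownian bridge $\mathbb X$ and the $P$-Brownian motion $\mathbb Z$ are the centered Gaussian processes with covariances $P(fg)-Pf\,Pg$ and $P(fg)$. Their pseudometrics are given by $\rho_P^2(f,g)=Var_P(f-g)$ and $e_P^2(f,g)=P(f-g)^2$. Set

$$\mathcal F_\delta=\{f-g:\ f,g\in\mathcal F,\ \rho_P(f,g)<\delta\},$$

where for $b\in l^\infty(\mathcal F)$ we read $b(f-g)$ as $b(f)-b(g)$. We write $\mathcal F\in CLT(P)$ if $\mathbb X_n$ converges weakly to a tight version of $\mathbb X$.

The measurability hypothesis is the condition $\mathcal F\in M(P)$ of Giné and Zinn (1990), as in Klaassen and Wellner (1992), section 2. We need only the following consequence of it: for $\delta>0$ and integers $w_i\ge-1$,

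$$\|\mathbb X_n\|_{\mathcal F_\delta}\quad\text{and}\quad\Big\|\sum_{i=1}^n w_i\delta_{X_i}\Big\|_{\mathcal F_\delta}\quad\text{are completion measurable.}\tag{1}$$

**Theorem 1.** Let $\mathcal F\in M(P)$ satisfy $\|P\|_{\mathcal F}<\infty$. Then each of the following implies the other two:

A. $\mathcal F\in CLT(P)$ and $P(F^2)<\infty$.

B. $\mathbb Z_n^\#\Rightarrow\mathbb Z$ a.s.

C. $\mathbb X_n^\#\Rightarrow\mathbb X$ a.s.

The rest of this section collects standard material.

*Weak convergence and Gaussian processes.* We use two facts from Van der Vaart and Wellner (1996), section 1.5 and appendix A.2. First, $\mathcal F\in CLT(P)$ if $(\mathcal F,\rho_P)$ is totally bounded and $\lim_{\delta\downarrow0}\limsup_nE\|\mathbb X_n\|_{\mathcal F_\delta}=0$. Second, a tight centered Gaussian element of $l^\infty(\mathcal F)$ has an integrable norm, its pseudometric makes $\mathcal F$ totally bounded, and almost all its paths are uniformly continuous for that pseudometric.

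Each of A, B, C provides a tight Gaussian limit. For B and C this holds because, for fixed data, the processes take countably many values, so the limit law lives on a closed separable set. Since $\|P\|_{\mathcal F}<\infty$, tightness passes between the two limits through the representations $\mathbb X=\mathbb Z-\mathbb Z(1)P$ and $\mathbb Z=\mathbb X+\zeta P$, where $\zeta$ is standard normal and independent of $\mathbb X$. *In proving theorem 1 we may therefore assume that both $\mathbb X$ and $\mathbb Z$ are tight.*

Choose maps $\pi_k:\mathcal F\to\mathcal F$ with finite range and $e_P(f,\pi_kf)<1/k$, and let $\mathcal G_k=\{f-\pi_kf:f\in\mathcal F\}$. Then

$$\mathcal G_k\subset\mathcal F_{1/k},\qquad \|P\|_{\mathcal G_k}\le 1/k,\tag{2}$$

and dominated convergence gives

$$\lim_{\delta\downarrow0}E\|\mathbb X\|_{\mathcal F_\delta}=0,\qquad\lim_{k\to\infty}E\|\mathbb Z\|_{\mathcal G_k}=0.\tag{3}$$

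*Measurable covers.* A star denotes the least measurable majorant as a function of the data, taken separately for each of the countably many values of the weights. An inequality $h\le\sum_kc_kh_k$ between nonnegative functions, with $c_k\ge0$, passes to their covers almost surely. Also, the cover of a function of some of the coordinates can be taken to depend on those coordinates only (Van der Vaart and Wellner (1996), section 1.2). Thus the triangle inequality, and Jensen's inequality over the weights, apply to starred norms.

If $S$ and $T$ are fixed linear combinations of the $\xi_i$ over disjoint sets of indices, then

$$E\|S\|_{\mathcal G}^*\le E\|S+T\|_{\mathcal G}^*.\tag{4}$$

Indeed, $T$ is centered, so integrating $\|S+T\|_{\mathcal G}^*$ over the coordinates in $T$ gives a measurable majorant of $\|S\|_{\mathcal G}$.

*Variances.* Let $R$ be a square integrable function of finitely many independent variables, and let $R^{(i)}$ be any measurable function of all but the $i$th. The Efron–Stein inequality states that

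$$Var(R)\le\sum_iE(R-R^{(i)})^2.\tag{5}$$

To see this, let $E_i$ integrate out the $i$th variable. The $i$th martingale difference of $R$ is the conditional expectation of $R-E_iR$ given the first $i$ variables. Its second moment is thus at most $E(R-E_iR)^2\le E(R-R^{(i)})^2$, and (5) follows by summing.

We will combine (5) with the following fact about real random variables:

$$R_n\to_dR\ \text{ and }\ \sup_nVar(R_n)<\infty\quad\text{imply}\quad ER_n\to ER.\tag{6}$$

Here tightness and Chebyshev's inequality show that $ER_n$ is bounded. Hence $R_n$ is bounded in $L_2$, and so is uniformly integrable.

**Lemma 1.** Suppose that $\mathbb X$ and $\mathbb Z$ are tight and $P(F^2)<\infty$. Let $(\mathbb U_n,\mathbb U)$ be either $(\mathbb X_n^\#,\mathbb X)$ or $(\mathbb Z_n^\#,\mathbb Z)$. If

$$\lim_{k\to\infty}\limsup_{n\to\infty}E^\#\|\mathbb U_n\|_{\mathcal G_k}=0\quad\text{a.s.},$$

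then $\mathbb U_n\Rightarrow\mathbb U$ a.s.

**Proof.** The ranges of the $\pi_k$ have a countable union. By the strong law, outside one null set all $f,g$ in this union satisfy

$$\mathbb P_nf\to Pf,\qquad\mathbb P_n(fg)\to P(fg),\qquad\max_{i\le n}|f(X_i)|/\sqrt n\to0.$$

For fixed data, $\mathbb Z_n^\#(f)$ is the sum of the independent centered terms $(Y_i-1)f(X_i)/\sqrt n$, $i\le n$. Likewise $\mathbb X_n^\#(f)$ is the sum of the independent centered terms $(f(X_{J_j})-\mathbb P_nf)/\sqrt n$, $j\le n$. Lindeberg's theorem therefore gives $\mathbb U_n\circ\pi_k\Rightarrow\mathbb U\circ\pi_k$ for every $k$. For any bounded 1-Lipschitz function $h$ on $l^\infty(\mathcal F)$ it follows that

$$\limsup_n|E^\#h(\mathbb U_n)-Eh(\mathbb U)|\le\limsup_nE^\#\|\mathbb U_n\|_{\mathcal G_k}+E\|\mathbb U\|_{\mathcal G_k}.$$

Let $k\to\infty$ and use (2) and (3). □

**Remarks:** Inequality (5) is due to Efron and Stein (1981) and Steele (1986); for this form and its proof see Boucheron, Lugosi, and Massart (2013), section 3.1. For norms of independent sums it gives the variance bound obtained by Yurinskii's martingale method; see de Acosta (1981). Lemma 1 is the usual finite-dimensional approximation argument.

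## 2. Poisson weights and an almost sure bound

In this section $\mathcal G$ is any class of $P$-integrable functions, $\|\cdot\|=\|\cdot\|_{\mathcal G}$, and

$$H_i=\|\xi_i\|^*,\qquad V_n=E^\#\Big\|\sum_{i=1}^n(Y_i-1)\xi_i\Big\|^*.$$

Let $p_r=e^{-1}/r!$ and $K=\sum_{r\ge0}|r-1|\sqrt{p_r}<\infty$.

**Proposition 1.** If $EH_1^2<\infty$, then

$$\limsup_{n\to\infty}\frac{V_n}{\sqrt n}\le8K\limsup_{n\to\infty}E\|\mathbb X_n\|^*\quad\text{a.s.}$$

The proof rests on the following tail bound. Its useful feature is that it contains no variance term.

**Lemma 2.** Let $V,V^{(1)},\ldots,V^{(n)}$ be finite nonnegative measurable functions of $n$ independent variables, where $V^{(i)}$ does not depend on the $i$th variable. Suppose that almost surely

$$V^{(i)}\le V\ \text{ for all } i,\qquad\sum_{i=1}^n(V-V^{(i)})\le V.\tag{1}$$

If $t>0$ and $Pr(V>t)\le1/2$, then

$$Pr(V>2t)\le2^{10}\sum_{i=1}^nE\Big[\Big(1\wedge\frac{V-V^{(i)}}t\Big)^3\Big].$$

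**Proof.** Define

$$U=1-\frac t{V\vee t},\qquad U_i=1-\frac t{V^{(i)}\vee t},\qquad\Delta_i=U-U_i.$$

Then $0\le U_i\le U\le1$, and

$$\Delta_i=\frac t{V^{(i)}\vee t}\cdot\frac{(V\vee t)-(V^{(i)}\vee t)}{V\vee t}\le\frac{V-V^{(i)}}{V\vee t}.$$

Hence, by (1),

$$\sum_i\Delta_i\le1,\qquad\Delta_i\le1\wedge\frac{V-V^{(i)}}t.\tag{a}$$

Since $Pr(U>0)\le1/2$, the Cauchy–Schwarz inequality gives $(EU^2)^2\le\frac12EU^4$, that is, $EU^4\le2Var(U^2)$. Apply (1.5) to $U^2$, noting that $0\le U^2-U_i^2\le2U\Delta_i$. Then use the arithmetic–geometric mean inequality and (a):

$$EU^4\le\sum_iE\big(8U^2\Delta_i^2\big)\le\sum_iE\Big(\frac12U^4\Delta_i+32\Delta_i^3\Big)\le\frac12EU^4+32\sum_iE\Delta_i^3.$$

Thus $EU^4\le64\sum_iE\Delta_i^3$. Since $Pr(V>2t)=Pr(U>1/2)\le16EU^4$, the second part of (a) finishes the proof. □

**Proof of proposition 1.** Let $\gamma$ be any finite number exceeding $\limsup_nE\|\mathbb X_n\|^*$; if there is none, there is nothing to prove.

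We first bound $EV_n$. Put $a(m)=E\|\sum_{i=1}^m\xi_i\|^*$. Since $a(m)\le\gamma\sqrt m$ for large $m$, there is a $c\ge0$ with $a(m)\le\gamma m^{1/2}+cm^{1/4}$ for all $m\ge0$. Group the indices $i\le n$ according to the value $r$ of $Y_i$. The size $L_r$ of the $r$th group has mean $np_r$, so the triangle inequality and concavity yield

$$EV_n\le\sum_{r\ge0}|r-1|\,Ea(L_r)\le K\gamma\sqrt n+cn^{1/4}\sum_{r\ge0}|r-1|p_r^{1/4}.$$

The last series converges. Fix $s>2K\gamma$. By Markov's inequality,

$$Pr(V_n>s\sqrt n)\le1/2\quad\text{for all large }n.\tag{a}$$

Next we check (1). Let $S=\sum_{i=1}^n(Y_i-1)\xi_i$, let $S^{(i)}$ be this sum without its $i$th term, and put $V_n^{(i)}=E^\#\|S^{(i)}\|^*$. Jensen's inequality in $Y_i$ and the bound $E|Y_i-1|\le1$ give

$$0\le V_n-V_n^{(i)}\le H_i.\tag{b}$$

In particular $V_{n-1}=V_n^{(n)}\le V_n$. Moreover $(n-1)S=\sum_iS^{(i)}$, so $(n-1)V_n\le\sum_iV_n^{(i)}$. This is the second condition in (1).

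By (a), (b), and lemma 2 with $n=4^k$ and $t=s2^k$, for all large $k$,

$$Pr(V_{4^k}>2s2^k)\le2^{10}\,E\Big[4^k\Big(1\wedge\frac{H_1}{s2^k}\Big)^3\Big].$$

These probabilities are summable, because $EH_1^2<\infty$ and, for $x\ge0$,

$$\sum_{k\ge0}4^k(1\wedge x2^{-k})^3=\sum_{2^k\le x}4^k+x^3\sum_{2^k>x}2^{-k}\le4x^2.$$

By the Borel–Cantelli lemma, almost surely $V_{4^k}\le2s2^k$ for all large $k$. For such $k$ and $4^{k-1}<n\le4^k$, monotonicity gives $V_n\le4s\sqrt n$. Now let $s\downarrow2K\gamma$ and $\gamma\downarrow\limsup_nE\|\mathbb X_n\|^*$ along sequences. □

**Remarks:** Proposition 1 is known, apart from the constant. It combines, for Poisson weights, the multiplier inequality (Giné and Zinn (1984), lemma 2.9) with the bound of Ledoux, Talagrand, and Zinn (Ledoux and Talagrand (1988), lemma 5). Our estimate of $EV_n$ is a discrete version of the usual proof of the former.

The original proof of the latter is the closest predecessor of this section. The leave-one-out differences in (b), and the summation of third moments along a geometric sequence, come from that argument. There they are combined with truncation, a squaring of probabilities in the manner of Hoffmann-Jørgensen, and a refinement of Yurinskii's martingale estimate. Lemma 2 takes the place of those three steps. Ledoux and Talagrand (1991), theorem 10.14, give a proof by isoperimetry.

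Condition (1) is the self-bounding property without its usual requirement of bounded increments. For that property, its verification for conditional Rademacher averages, and the idea of applying the Efron–Stein inequality to a function cut off at a quantile, see Boucheron, Lugosi, and Massart (2013), chapter 3. Boucheron, Bousquet, Lugosi, and Massart (2005) derive related moment bounds from $\phi$-Sobolev inequalities. Maillard and Saumard (2026) prove a self-bounding property for exchangeable weights and uniformly bounded classes.

## 3. Removing the Poissonization, and the converse

The two bootstrap processes are linked by an exact identity.

**Lemma 3.** Let $c_n=E(N\wedge n)/n$. Then $1/2\le c_n\le1$, and for fixed data and every function $f$,

$$E^\#(\mathbb Z_n^\#(f)\mid M)=c_n\mathbb X_n^\#(f).\tag{1}$$

Consequently $E^\#\|\mathbb X_n^\#\|_{\mathcal G}\le2E^\#\|\mathbb Z_n^\#\|_{\mathcal G}$ for every class $\mathcal G$.

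**Proof.** Given $M$ and $N$, each of the first $n$ draws equals $i$ with probability $M_i/n$, and each later draw equals $i$ with probability $1/n$. Thus

$$E(Y_i\mid M,N)=\frac{N\wedge n}nM_i+\frac{(N-n)^+}n.$$

Since $(N\wedge n)+(N-n)^+=N$ has mean $n$, averaging over $N$ gives $E(Y_i-1\mid M)=c_n(M_i-1)$. This proves (1). Also $1-c_n=E|N-n|/(2n)\le1/(2\sqrt n)$. The last assertion follows from (1) by Jensen's inequality. □

**Proof of theorem 1.** We show that A implies B, B implies C, and C implies A. The last two implications both start from the following claim.

**Claim.** Each of B and C implies $P(F^2)<\infty$.

**Proof.** Write the convergent process as $\mathbb U_n=n^{-1/2}\sum_{i=1}^n(W_i-1)\delta_{X_i}$, where $W$ is $Y$ or $M$. Since $\mathcal F$ is $\rho_P$-bounded, the class $\mathcal F'=\{f-g:f,g\in\mathcal F\}$ equals $\mathcal F_\delta$ for large $\delta$. By (1.1),

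$$D_m=\|\delta_{X_{2m}}-\delta_{X_{2m-1}}\|_{\mathcal F'},\qquad m\ge1,$$

are iid random variables with values in $[0,\infty]$.

Let $n=2m$, and form $\mathbb U_n'$ from $\mathbb U_n$ by interchanging $W_{n-1}$ and $W_n$. The two processes have the same conditional law, and their difference is $n^{-1/2}(W_n-W_{n-1})(\delta_{X_n}-\delta_{X_{n-1}})$. Hence

$$\frac{D_m}{\sqrt{2m}}\le\|\mathbb U_n\|_{\mathcal F'}+\|\mathbb U_n'\|_{\mathcal F'}\quad\text{on the event }[W_{n-1}=0,\ W_n=1].\tag{a}$$

For either choice of weights, the probability of this event tends to $e^{-2}$. For almost every data sequence, the right side of (a) is bounded in conditional probability, while the left side does not involve the weights. Therefore $\limsup_mD_m/\sqrt m<\infty$ a.s.

This forces $ED_1^2<\infty$. Otherwise $\sum_mPr(D_m^2>lm)=\infty$ for every positive integer $l$, and the second Borel–Cantelli lemma would make the upper limit infinite a.s.

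The function $d(x)=\int\|\delta_x-\delta_y\|_{\mathcal F'}^*\,dP(y)$ is thus in $L_2(P)$, and $|h-Ph|\le d$ for all $h\in\mathcal F'$. Fixing $f_0\in\mathcal F$, we obtain $F\le|f_0|+2\|P\|_{\mathcal F}+d$ a.s. □

We may now use $P(F^2)<\infty$ in all three implications. In particular, for every $\delta>0$,

$$\sigma_\delta^2\equiv E\big(\|\xi_1\|_{\mathcal F_\delta}^*\big)^2<\infty.$$

*A implies B.* Deleting one summand at a time in (1.5) gives $Var\|\mathbb X_n\|_{\mathcal F_\delta}\le\sigma_\delta^2$. By A and (1.6), $E\|\mathbb X_n\|_{\mathcal F_\delta}\to E\|\mathbb X\|_{\mathcal F_\delta}$. Now

$$\mathbb Z_n^\#=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-1)\xi_i+\frac{N-n}{\sqrt n}P,$$

and $E|N-n|\le\sqrt n$. So (1.2) and proposition 1 with $\mathcal G=\mathcal F_{1/k}$ give

$$\limsup_nE^\#\|\mathbb Z_n^\#\|_{\mathcal G_k}\le8K\,E\|\mathbb X\|_{\mathcal F_{1/k}}+\frac1k\quad\text{a.s.}$$

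The right side tends to zero by (1.3), and lemma 1 yields B.

*B implies C.* Apply (1.5) to the independent weights $Y_i$, with the data fixed. This gives $Var^\#\|\mathbb Z_n^\#\|_{\mathcal G_k}\le4\mathbb P_n(F^2)$, which is almost surely bounded in $n$. By lemma 3, B, and (1.6),

$$\limsup_nE^\#\|\mathbb X_n^\#\|_{\mathcal G_k}\le2\lim_nE^\#\|\mathbb Z_n^\#\|_{\mathcal G_k}=2E\|\mathbb Z\|_{\mathcal G_k}\quad\text{a.s.}$$

Again (1.3) and lemma 1 apply, and C follows.

*C implies A.* Fix $\delta>0$ and let $R_n=\|\mathbb X_n^\#\|_{\mathcal F_\delta}$. By (1.1), $R_n$ is completion measurable jointly in the data and the draws. Integrating C over the data therefore gives $R_n\to_d\|\mathbb X\|_{\mathcal F_\delta}$ unconditionally. Since $\sum_iM_i=n$,

$$\sqrt n\,\mathbb X_n^\#=\sum_{i=1}^n(M_i-1)\xi_i=\sum_{j=1}^n\xi_{J_j}-\sum_{i=1}^n\xi_i.$$

Apply (1.5) to $R_n$ as a function of the $2n$ independent variables $X_1,\ldots,X_n,J_1,\ldots,J_n$. To remove the dependence on $X_i$, delete $(M_i-1)\xi_i$ from the middle expression. To remove the dependence on $J_j$, delete $\xi_{J_j}$ from the last expression. Taking starred norms of the resulting sums, we find

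$$Var(R_n)\le E(M_1-1)^2\,\sigma_\delta^2+\sigma_\delta^2\le2\sigma_\delta^2.$$

Hence $ER_n\to E\|\mathbb X\|_{\mathcal F_\delta}$ by (1.6).

Finally, $Pr(M_i=0)=(1-1/n)^n$. Jensen's inequality over $M$, followed by (1.4) for each fixed $M$, shows that

$$\Big(1-\frac1n\Big)^nE\|\mathbb X_n\|_{\mathcal F_\delta}\le E\Big\|\frac1{\sqrt n}\sum_{i:\,M_i=0}\xi_i\Big\|_{\mathcal F_\delta}^*\le E\Big\|\frac1{\sqrt n}\sum_{i=1}^n(M_i-1)\xi_i\Big\|_{\mathcal F_\delta}^*=ER_n.\tag{b}$$

Thus $\limsup_nE\|\mathbb X_n\|_{\mathcal F_\delta}\le e\,E\|\mathbb X\|_{\mathcal F_\delta}$, which tends to zero with $\delta$ by (1.3). As $(\mathcal F,\rho_P)$ is totally bounded, $\mathcal F\in CLT(P)$. Together with the claim, this is A. □

**Remarks:** The plan of passing through B without Rademacher symmetrization is that of Klaassen and Wellner (1992), and so is the coupling of $M$ and $Y$ through common draws. They show that the difference of the coupled processes, after centering, is negligible. This requires deducing a Glivenko–Cantelli theorem from each of B and C. Lemma 3 uses the same coupling only to compute a conditional mean. The two-step inequality (b) is their claim 3, proved here in the same way.

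Giné and Zinn (1990) also reach the envelope condition through the Borel–Cantelli lemma. They start from a necessary condition for the central limit theorem for triangular arrays in Banach spaces, which the interchange of weights in (a) replaces.
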